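# The Exact Dimension of the SGD Attractor Beyond the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a large learning rate, stochastic gradient descent (SGD) is believed to settle on a fractal whose dimension is set by the Hessian of the loss. Existing theory bounds this dimension from above. We compute it for online SGD on single-index models and on two-layer networks with a fixed readout, as the input dimension grows. Provided the order parameters of training reach equilibrium, a finite-dimensional min–max formula in the one-sample Hessian gives the whole limiting Lyapunov spectrum. Under a non-degeneracy condition, its zero gives the Hausdorff dimension of the natural measure on the random attractor. No noise is injected, and the update need not be invertible. The dimension is a vanishing fraction of the parameter count below the mean-square edge of stability, and a positive fraction as soon as the edge is crossed.

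## 1 Introduction

At the learning rates used in practice, gradient methods often keep oscillating at the *edge of stability* (Cohen et al., 2021). Tuci et al. (2026) proposed to study this regime through the pullback attractor of the optimizer. They bounded its Minkowski dimension by a *sharpness dimension* built from one-step Hessian spectra, derived a generalization bound, and argued that the edge of stability is where training collapses onto a lower-dimensional fractal.

An upper bound cannot confirm this picture, since it is also satisfied by a single point. This leaves a basic question open:

*Is the attractor of SGD really fractal beyond the edge of stability, and can its dimension be read from the Hessians of single steps?*

There are two obstacles. The dimension depends on infinite products of Jacobians that are neither independent nor commuting. Large steps also fold parameter space, which the classical dimension formula for random maps excludes. We overcome both in the standard high-dimensional model of neural network training.

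**Contributions.**

- **Lyapunov spectrum.** We identify the limiting growth rate of volumes of every macroscopic dimension (Theorem 1).
- **Exact dimension.** We prove matching upper and lower bounds on the dimension of the attractor's natural measure (Theorem 2). For one unit with $d$ parameters, the dimension is $(\alpha_*+o(1))d$, where in the fractal phase $\alpha_*$ is the positive root of
$$\mathbb E\log\big(1-\alpha+\alpha(1-\eta\ell'')^2\big)=2\kappa\alpha .$$
Here $\eta$ and $\kappa$ are the rescaled learning rate and weight decay.
- **Phase diagram.** The dimension becomes extensive exactly at the mean-square edge of stability, and becomes full at a second explicit threshold (Corollary 3).

## 2 Related Work

**Fractal dimension and generalization.** Dimension-based generalization bounds were developed by Şimşekli et al. (2020) and Birdal et al. (2021). For discrete SGD, Camuto et al. (2021) bound the dimension under contraction, and Tuci et al. (2026) bound it in the presence of expansion. We know of no earlier computation of the dimension for an expanding network.

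**Edge of stability and chaos.** Mean-square stability at a minimum was studied by Wu et al. (2018) and Ma and Ying (2021), and the top Lyapunov exponent at a minimum by Chemnitz and Engel (2025). Liang and Montúfar (2025) prove chaos for gradient descent in matrix factorization.

**High-dimensional SGD.** Our model is that of Saad and Solla (1995), made rigorous by Goldt et al. (2019) and Ben Arous et al. (2022). These works follow finitely many order parameters. We describe the geometry in the remaining directions.

**Lyapunov spectra and dimension.** Newman (1986) computed the spectra of independent isotropic matrix products, and our one-unit formula rests on his observation. Clark (2026) studies the spectrum of the activity of random recurrent networks. Le Jan (1985) and Ledrappier and Young (1988) related exponents to dimension for random diffeomorphisms. Our covering argument follows Douady and Oesterlé (1980) and Ledrappier (1981), and our energy argument descends from Falconer (1988). For several units we borrow the Hamilton–Jacobi viewpoint of Mourrat (2021), and the idea that determinants of free operators solve scaling problems (Mai and Speicher, 2024).

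## 3 Preliminaries

**Learning setup.** Inputs are $x\sim N(0,I_p)$ and labels are $y=Y(U^\top x,\zeta)$. Here $U\in\mathbb R^{p\times K_*}$ has orthonormal columns and $\zeta$ is independent noise. The weights are $W\in\mathbb R^{p\times K}$, so $d=pK$, and the loss is $\ell(W^\top x,y)$. This covers a trained layer of $K$ units followed by any fixed smooth readout. We write
$$u=W^\top x,\qquad v=U^\top x,\qquad g(u)=\nabla_u\ell(u,y),\qquad M=\nabla_u^2\ell(u,y).$$
Throughout, the first three derivatives of $\ell$ in $u$ are continuous and uniformly bounded. Online SGD with weight decay is
$$W_t=a\Big(W_{t-1}-\frac\eta p\,x_t\nabla_u\ell(W_{t-1}^\top x_t,y_t)^\top\Big),\qquad a=e^{-\kappa/p}.\tag{1}$$
We fix $K,K_*,\ell,Y$ and $\eta,\kappa>0$, and let $p\to\infty$.

The *order parameter* $Q(W)=[U,W]^\top W$ determines the law of $(u,v,y)$. It therefore determines the test loss and the law of the symmetric matrix
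$$S=I-\eta M .$$
This law is weakly continuous in $Q$, and $\mathbb E_Q$ denotes the corresponding expectation.

**Random dynamical systems.** Let $\omega=(x_t,\zeta_t)_{t\in\mathbb Z}$, let $\theta$ be the shift, and let $\phi$ be the cocycle generated by (1). On $\mathbb R^p\otimes\mathbb R^K$, one step has Jacobian
$$J=a\big((I-ee^\top)\otimes I+ee^\top\otimes\hat S\big),\qquad e=\frac{x}{|x|},\qquad \hat S=I-\eta\frac{|x|^2}{p}M.\tag{2}$$
For each $p$, fix an ergodic stationary law $\nu$ of (1). Let $\gamma_1\ge\dots\ge\gamma_d$ be its Lyapunov exponents and put $\Gamma_k=\gamma_1+\dots+\gamma_k$. Write $J_{t,t'}$ for the Jacobian from time $t$ to time $t'$, and $\|A\|_k=\sigma_1(A)\cdots\sigma_k(A)$. Then $t^{-1}\log\|J_{0,t}\|_k\to\Gamma_k$ almost surely and in $L^1$.

**Random attractors.** Since $a<1$ and $g$ is bounded, there is a compact pullback attractor $\mathcal A(\omega)$. It carries the *natural measure*
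$$\mu_\omega=\lim_{t\to\infty}\phi(t,\theta^{-t}\omega,\cdot)_*\nu ,$$
which is the conditional law of the stationary iterate $W_0$ given the data (Crauel and Flandoli, 1994; Arnold, 1998). Its lower and upper Hausdorff dimensions are
$$\dim_*\mu=\inf\{\dim_HE:\mu(E)>0\},\qquad \dim^*\mu=\inf\{\dim_HE:\mu(E)=1\}.$$

## 4 Theoretical Results

**Assumption 1 (Equilibrium).** Under $\nu$, the order parameter converges in law to some $Q_\infty$. If $K\ge2$, then $Q_\infty$ takes finitely many values, and for each value no subspace $0\ne E\ne\mathbb R^K$ is almost surely invariant under $S$.

The order parameter is tight (Lemma 5), so for $K=1$ this only selects a subsequence. For $K\ge2$ it says that the macroscopic dynamics has come to rest and that the units interact.

**Definition (Bulk dimension).** For $0<\alpha<K$, and with $S_L=L^{-1}SL$, set
$$h_Q(\alpha)=\inf_{L\in GL_K(\mathbb R)}\ \max_{\substack{0\preceq\Theta\preceq I\\ \operatorname{tr}\Theta=\alpha}}\ \mathbb E_Q\log\det\big(I-\Theta+S_L^\top\Theta S_L\big),$$
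$$\Lambda(\alpha)=\tfrac12\,\mathbb E\,h_{Q_\infty}(\alpha)-\kappa\alpha .$$
The *bulk dimension* is $\alpha_*=\sup\{\alpha:\Lambda(\alpha)>0\}$, with $\sup\emptyset=0$.

**The edge of stability.** Let $\rho_Q$ be the spectral radius of $X\mapsto\mathbb E_Q[SXS]$ on symmetric matrices, and put $\rho=\mathbb E\rho_{Q_\infty}$. Take a perturbation $\delta$ of $W$ whose columns are orthogonal to those of $U$ and $W$. By (2), one step changes the mean of $X=\delta^\top\delta$ by $p^{-1}(\mathbb E_Q[SXS]-(1+2\kappa)X)+o(1/p)$. The mean-square edge of stability is therefore $\rho=1+2\kappa$.

**Example (One unit).** For $K=1$,
$$\Lambda(\alpha)=\tfrac12\mathbb E\log\big(1-\alpha+\alpha(1-\eta\ell'')^2\big)-\kappa\alpha .$$
With $\kappa=\eta\lambda$, the edge is crossed when $\eta\,\mathbb E\ell''^2>2(\mathbb E\ell''+\lambda)$.

**Theorem 1 (Lyapunov spectrum).** *Under Assumption 1, $\Gamma_{\lfloor\alpha p\rfloor}\to\Lambda(\alpha)$ for every $0<\alpha<K$.*

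To pass from exponents to dimension, we exclude losses that split into independent parts or have hidden symmetries. A *symmetry* is an orthogonal matrix $B$ with $\nabla_u\ell(Bu,y)=B\nabla_u\ell(u,y)$ for all $u,y$. Such symmetries, for instance permutations of units, are allowed.

**Assumption 2 (Non-degeneracy).** The matrix $[U,W]$ has full column rank $\nu$-almost surely. Moreover, if $(u,v)$ is standard Gaussian and $y=Y(v,\zeta)$, then:

- (a) $\mathbb P(ME\subset E)=0$ for each subspace $0\ne E\ne\mathbb R^K$;
- (b) $\mathbb P(g(Bu+B'v)=Bg(u))=0$ for invertible $B$, unless $B'=0$ and $B$ is a symmetry;
- (c) $\mathbb P(M(Bu+B'v)=Bg(u))=0$ unless $(B,B')=0$.

**Theorem 2 (Dimension of the attractor).** *Let Assumptions 1 and 2 hold, and let $\rho\ne1+2\kappa$. For every $\varepsilon>0$ and all large $p$, almost surely,*
$$(\alpha_*-\varepsilon)p\le\dim_*\mu_\omega\le\dim^*\mu_\omega\le(\alpha_*+\varepsilon)p .$$
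*In particular, the Hausdorff and Minkowski dimensions of $\mathcal A(\omega)$ are at least $(\alpha_*-\varepsilon)p$.*

**Corollary 3 (Three phases).** *Under Assumption 1:*

1. *If $\rho<1+2\kappa$, then $\alpha_*=0$.*
2. *If $\rho>1+2\kappa$ and $\mathbb E\log|\det S|<K\kappa$, then $0<\alpha_*<K$.*
3. *If $\rho>1+2\kappa$ and $\mathbb E\log|\det S|\ge K\kappa$, then $\alpha_*=K$.*

*Proof sketch.* We measure the volume of a tangent frame in all metrics $I\otimes G$ at once. Its logarithm, as a function of $G$, approximately solves a Hamilton–Jacobi equation. We construct a supersolution and a subsolution with the same growth rate, the latter from the operator concavity of the logarithm. For the dimension, we show that a negative power of the Gram determinant of two runs is a Lyapunov function. It controls both the linear separation of nearby runs and the collisions caused by folding. Appendix B gives the full proofs.

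## 5 Consequences and Examples

**Comparison with the sharpness dimension.** By (2), all but $K$ singular values of $J$ equal $a$. For $K\le k\le d-K$ we thus have $\log\|J\|_k=k\log a+\sum_i\log^+\sigma_i(\hat S)$. The sharpness dimension of Tuci et al. (2026) takes suprema of these singular values over $\mathcal A(\omega)$, so
$$\liminf_{p\to\infty}\frac{\dim_{\mathrm S}\mathcal A}{p}\ \ge\ \min\Big\{K,\ \frac1\kappa\,\mathbb E\sum_i\log^+\sigma_i(S)\Big\}.$$
This is positive whenever a sample expands with positive probability, even below the edge. It ignores the contraction supplied by the other samples, which $\Lambda$ includes. Theorem 2 also shows that, beyond the edge, the dimension of the attractor is smaller than the parameter count by at most a constant factor.

**Dimension and estimation error.** Let $K=1$, let $Q_\infty$ be deterministic, and suppose $\mathbb Eg^2>0$. Let $q_\perp$ be the limit of $\|(I-UU^\top)W\|^2$, the part of the weights unrelated to the labels. By Gaussian integration by parts, its drift is
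$$p^{-1}\big(\eta^2\mathbb Eg^2-2(\eta\mathbb E\ell''+\kappa)q_\perp\big)+o(1/p).$$
Stationarity forces the bracket to vanish. Hence
$$\rho-1-2\kappa=\eta^2\big(\mathbb E\ell''^2-\mathbb Eg^2/q_\perp\big).$$
The edge is crossed exactly when the error $q_\perp$ exceeds $\mathbb Eg^2/\mathbb E\ell''^2$.

**Proposition 4 (Concrete models).** *Let the labels take values in $\{\pm1\}$, with any labelling rule $Y$.*

1. *Conditions (a)–(c) hold for the two-layer network $\ell(u,y)=\log(1+\exp(-y\sum_jc_j\tanh u_j))$ with all $c_j\ne0$.*
2. *For logistic regression, $\ell(u,y)=\log(1+e^{-yu})$, Assumption 2 always holds. If $\kappa=\sqrt\eta$ and $\eta$ is large, then $0<\alpha_*<1$ along every subsequence on which $Q$ converges in law.*

Thus plain SGD has a fractal attractor of extensive dimension even on a convex problem.

## 6 Conclusion

In the standard high-dimensional model of online learning, the picture of a fractal attractor emerging at the edge of stability is correct, and one-step Hessians determine its dimension. The correct formula averages partial determinants over directions, where the sharpness dimension maximizes them.

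**Limitations & future work.** We compute the dimension of the part of the attractor that training visits with probability one. The full set $\mathcal A(\omega)$ may be larger. For $K\ge2$, equilibrium and full rank are assumed, not proved. The data are isotropic and used once, so we make no claim about the generalization gap on a finite training set. Reused samples and trained readouts are natural next cases.

# Appendix

## A Theoretical Background

Besides the ergodic theorems of Birkhoff, Kingman and Oseledets, we use three standard facts.

**Anti-concentration** (Carbery and Wright, 2001). A nonzero polynomial $P$ of degree $n$ in a Gaussian vector satisfies $\mathbb P(|P|\le t\,\mathbb E|P|)\le Cnt^{1/n}$, with $C$ absolute.

**Operator Jensen inequality** (Hansen and Pedersen, 2003). For $X,Y\succ0$, let $\mathcal S(X|Y)=X^{1/2}\log(X^{-1/2}YX^{-1/2})X^{1/2}$ be the relative operator entropy of Fujii and Kamei (1989). If $\bar X=\int TXT^\top dm$ and $\bar Y=\int TYT^\top dm$ are positive definite, then
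$$\mathcal S(\bar X|\bar Y)\succeq\int T\,\mathcal S(X|Y)\,T^\top dm.\tag{3}$$
This is Jensen's inequality for the logarithm, with weights $\bar X^{-1/2}TX^{1/2}$.

**Energy.** A finite measure with $\iint\|w-w'\|^{-s}d\mu\,d\mu<\infty$ gives no mass to sets of Hausdorff dimension less than $s$.

**Lemma 5.** *Let $b=\sup|g|$.*

1. *Under $\nu$, $\;2\kappa\,\mathbb E\|W\|^2\le2\eta b(\mathbb E\|W\|^2)^{1/2}+\eta^2b^2$.*
2. *$\mathbb E[\|Q(W_1)-Q(W_0)\|^2\mid W_0]\le C(1+\|Q(W_0)\|)^2/p^2$.*
3. *For large $p$, $\log\|J\|$ and $\log\|J^{-1}\|$ are integrable, and $\gamma_1\le C/p$.*

*Proof.* We have $U^\top W_1=a(U^\top W_0-\frac\eta pvg^\top)$ and
$$W_1^\top W_1=a^2\Big(W_0^\top W_0-\frac\eta p(ug^\top+gu^\top)+\frac{\eta^2|x|^2}{p^2}gg^\top\Big).$$
This gives item 2. Stationary moments are finite because $a<1$, so taking the expected trace gives item 1.

Condition on $W_0$, on $\zeta$, and on the projection $\bar x$ of $x$ onto the columns of $[U,W_0]$. Then $M$ is fixed, and $\log|x|^2$ has density at most $C_p(1+|\bar x|^2)$. Hence $\mathbb P(\sigma_{\min}(\hat S)\le t)\le C_pt$, which gives integrability. Finally, $\|J\delta\|^2\le\|\delta\|^2+\|\hat S\|^2|\delta^\top e|^2$ has mean at most $(1+C/p)\|\delta\|^2$. ∎

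## B Omitted Proofs

### B.1 Proof of Theorem 1

Fix $\alpha$ and a tolerance $\tau>0$, and put $k=\lfloor\alpha p\rfloor$. We first treat $K\ge2$.

**Step 1: Volumes in every metric.** Let $\mathbb X$ be the space of positive definite $K\times K$ matrices of determinant one, with its invariant Riemannian metric. Its geodesics are $t\mapsto G^{1/2}e^{tE}G^{1/2}$, with $E$ symmetric and traceless, and we identify tangent vectors with such $E$. The distance from $G$ to $I$ is $r(G)=\|\log G\|_F$. Volumes of balls grow at most exponentially.

For a $d\times k$ matrix $V$ of rank $k$, let $P$ be the orthogonal projection onto the range of $(I\otimes G^{1/2})V$. Define
$$f_V(G)=\log\det V^\top(I\otimes G)V,\qquad \hat\Theta=(e\otimes I)^\top P(e\otimes I),\qquad \Theta_V(G)=\mathbb E\hat\Theta ,$$
where $e$ is uniform on the sphere. Then $0\preceq\hat\Theta\preceq I$ and $\operatorname{tr}\Theta_V=k/p$. The entries of $\hat\Theta$ are quadratic forms in $e$ of norm at most one, so
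$$\mathbb E\|\hat\Theta-\Theta_V\|^2\le C/p.\tag{4}$$
Along a geodesic, the first derivative of $f_V$ is $p\operatorname{tr}(\Theta_VE)$. With $\mathbf E=I\otimes E$, the second is $\operatorname{tr}(P\mathbf E^2)-\operatorname{tr}(P\mathbf EP\mathbf E)$, which lies in $[0,p\|E\|_F^2]$.

Put $A=G^{-1/2}SGSG^{-1/2}$ and $D(\Theta,G,S)=\det(I+\Theta(A-I))$. By (2) and Sylvester's determinant identity,
$$f_{JV}(G)-f_V(G)=2k\log a+\log D(\hat\Theta,G,\hat S).\tag{5}$$
The ranges of $V$ and $JV$ share a subspace of dimension at least $k-K$, so
$$\|\Theta_{JV}(G)-\Theta_V(G)\|\le C/p.\tag{6}$$
If $\Theta$ has eigenvalues $t_i\in[0,1]$, expansion in its eigenbasis gives
$$D=\sum_{\mathcal I\subset\{1,\dots,K\}}\det A_{\mathcal I\mathcal I}\prod_{i\in\mathcal I}t_i\prod_{i\notin\mathcal I}(1-t_i).\tag{7}$$
Hence $D\ge\det(I-\Theta)$. If $cI\preceq\Theta\preceq(1-c)I$, then also $D\ge c^K\det(I+A)$.

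A *test function* is a $C^2$ function $\psi$ on $\mathbb X$ with bounded gradient and Hessian. We write $\Theta_\psi=\frac\alpha KI+\operatorname{grad}\psi$. In Steps 2–5 we fix one value $Q$ of $Q_\infty$ and write $h=h_Q(\alpha)$.

**Step 2: The upper test function.** Choose $L$ attaining $h$ to within $\tau/2$, and set
$$\Sigma=LL^\top,\qquad\psi^+(G)=(\alpha+\varepsilon K)\log\operatorname{tr}(\Sigma G).$$
Then $\Theta_{\psi^+}+\varepsilon I=(\alpha+\varepsilon K)\,G^{1/2}\Sigma G^{1/2}/\operatorname{tr}(\Sigma G)$. In particular, $\{G:\Theta_{\psi^+}\succeq-\varepsilon I/2\}$ is compact.

Suppose $0\preceq\Theta_{\psi^+}(G)\preceq I$. The matrix $\Theta'=(\Theta_{\psi^+}+\varepsilon I)/(1+\varepsilon)$ equals $N^{1/2}\Sigma N^{1/2}$ for a multiple $N$ of $G$. By (7),
$$D(\Theta_{\psi^+},G,S)\le(1+\varepsilon)^KD(\Theta',G,S)=(1+\varepsilon)^K\det(I-\Theta''+S_L^\top\Theta''S_L),$$
where $\Theta''=L^\top NL$ has the same eigenvalues as $\Theta'$. These lie in $[0,1]$, and their sum tends to $\alpha$ as $\varepsilon\to0$. By upper semicontinuity in $\Theta''$, for small $\varepsilon$,
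$$\mathbb E_Q\log D(\Theta_{\psi^+}(G),G,S)\le h+\tau\quad\text{whenever }0\preceq\Theta_{\psi^+}(G)\preceq I.\tag{8}$$
We use the same $\varepsilon$ for all values of $Q_\infty$.

**Step 3: A critical point.** By Assumption 1 and compactness of the Grassmannians, $\pi_0=\inf_E\mathbb P_Q(SE\not\subset E)$ is positive, where $E$ ranges over proper nonzero subspaces. If $r(G_j)\to\infty$ and $S_j\to S$ in law, then
$$\liminf_j\mathbb P\big(\|G_j^{1/2}S_jG_j^{-1/2}\|>b\big)\ge\pi_0\quad\text{for every }b.\tag{9}$$
To see this, pass to a subsequence along which the eigenvectors of $G_j$ converge and some ratio of consecutive eigenvalues diverges. Let $E$ be the limiting span of the eigenvectors below that gap. The norm diverges whenever $SE\not\subset E$.

For a new $\varepsilon>0$, consider
$$F(L,\Theta)=\mathbb E_Q\log\det(I-\Theta+S_L^\top\Theta S_L)+\varepsilon\log\det\big(\Theta(I-\Theta)\big).$$
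It is strictly concave on $\{0\prec\Theta\prec I,\ \operatorname{tr}\Theta=\alpha\}$ and has a unique maximizer there. Its maximum is therefore differentiable in $L$, and it depends only on $LL^\top$ up to scale. Taking $\Theta=\frac\alpha KI$ and using (9) shows that this maximum diverges with the condition number of $L$. So it attains a minimum $h_\varepsilon$.

Replacing any feasible $\Theta$ by $(1-\varepsilon)\Theta+\varepsilon\frac\alpha KI$ shows that $h_\varepsilon\ge h-C\varepsilon\log(1/\varepsilon)$. Fix $\varepsilon$ with $h_\varepsilon\ge h-\tau$, and let $(L,\Theta)$ be the optimal pair.

Put $\Theta_1=I-\Theta$ and $\Theta_2=\Theta$. Let $m$ be the measure on pairs $(T_1,T_2)$ given by the law of $(I,S_L)$, plus atoms of mass $\varepsilon$ at $(I,0)$ and $(0,I)$. Set
$$R=\Big(\sum_{i=1}^2T_i^\top\Theta_iT_i\Big)^{-1},\qquad X_i=\int T_iRT_i^\top dm .$$
Then $h_\varepsilon=-\int\log\det R\,dm$.

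Stationarity in $\Theta$ says that $X_2-X_1=\xi I$ for a scalar $\xi$. Stationarity under $L\mapsto L(I+tE)$, for arbitrary $E$, says that $\mathbb E[RS_L^\top\Theta S_L]=\mathbb E[S_LRS_L^\top]\Theta$. On the pairs $(I,S_L)$ we have $RS_L^\top\Theta S_L=I-R\Theta_1$, so this reads $X_1\Theta_1+X_2\Theta_2=(1+2\varepsilon)I$. Thus
$$X_2=X_1+\xi I,\qquad X_1+\xi\Theta=(1+2\varepsilon)I.\tag{10}$$

**Step 4: A global inequality.** For any $\Sigma\succ0$, let
$$N_i=\nabla_\Sigma\operatorname{tr}(\Theta_i\log\Sigma)=\int_0^\infty(\Sigma+t)^{-1}\Theta_i(\Sigma+t)^{-1}dt .$$
Then $N_i\succ0$ and $N_1+N_2=\Sigma^{-1}$. We claim that
$$\mathbb E_Q\log\det\big(I+\Sigma(S_L^\top N_2S_L-N_2)\big)\ge h_\varepsilon.\tag{11}$$

Put $R'=(\sum_iT_i^\top N_iT_i)^{-1}$ and $Y_i=\int T_iR'T_i^\top dm$. By (3), for $t\ge0$,
$$\mathcal S(I+tX_i\,|\,\Sigma+tY_i)\succeq\log\Sigma+t\int T_i\,\mathcal S(R|R')\,T_i^\top dm ,$$
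with equality at $t=0$. Take the trace against $\Theta_i$, sum over $i$, and differentiate at $t=0$.

The right side gives $\int\operatorname{tr}(R^{-1}\mathcal S(R|R'))\,dm=\int\log\det R'\,dm+h_\varepsilon$.

On the left, the second argument contributes $\sum_i\operatorname{tr}(N_iY_i)=(1+2\varepsilon)K$. For the first argument, the linear map $\mathcal D(X)=\partial_t\mathcal S(I+tX|\Sigma)|_{t=0}$ satisfies
$$\mathcal D(I)=\log\Sigma-I,\qquad\operatorname{tr}\mathcal D(X)=\operatorname{tr}\big(X(\log\Sigma-I)\big).$$
By (10), the first argument therefore contributes
$$\operatorname{tr}\mathcal D(X_1)+\xi\operatorname{tr}(\Theta\,\mathcal D(I))=(1+2\varepsilon)(\log\det\Sigma-K).$$

Altogether, $\int\log\det(\Sigma R'^{-1})\,dm\ge h_\varepsilon$. The two atoms contribute $\varepsilon\log\det(\Sigma N_i)<0$ to this integral, and the rest is the left side of (11). The claim follows.

**Step 5: The lower test function.** Let $\Phi(\Sigma)=\operatorname{tr}(\Theta\log(L^{-1}\Sigma L^{-\top}))$, and choose $c>0$ with $2cI\preceq\Theta\preceq(1-2c)I$. The logarithm is operator monotone and operator concave. Hence $\Phi-2c\log\det$ and $(1-2c)\log\det-\Phi$ are both increasing and concave.

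It follows that
$$\psi_0(G)=\min_{\Sigma\succ0}\{\operatorname{tr}(\Sigma G)-\Phi(\Sigma)\}$$
has a unique minimizer, which satisfies $G=\nabla\Phi(\Sigma)$ and $\Sigma=\nabla\psi_0(G)$. The eigenvalues of $\Sigma G$ lie in $[2c,1-2c]$. They sum to $\alpha$, because $\Phi(t\Sigma)=\Phi(\Sigma)+\alpha\log t$. The Hessian of $\psi_0$ is the inverse of that of $\Phi$, so it is bounded in the invariant metric. Thus $\psi_0$ is a test function with $\Theta_{\psi_0}=G^{1/2}\Sigma G^{1/2}$. Applying (11) to $L^{-1}\Sigma L^{-\top}$ gives
$$\mathbb E_Q\log D(\Theta_{\psi_0}(G),G,S)\ge h-\tau\quad\text{for all }G .$$

We now truncate. Choose $b_0\ge1$ with $\pi_0\log b_0+K\log c>h$. By (7) and (9), there is $r_0\ge1$ such that $\mathbb E_Q\log\min\{b_0,D(\Theta',G,S)\}\ge h$ whenever $r(G)\ge r_0$ and $cI\preceq\Theta'\preceq(1-c)I$.

Normalize $\psi_0(I)=0$, so that $|\psi_0|\le Cr$. Set $\psi^-=\chi(r)\psi_0$, where $0\le\chi\le1$ is smooth, compactly supported, equal to one on $[0,r_0]$, and has $\sup_r|r\chi'(r)|$ small. Then $\Theta_{\psi^-}$ is within $c$ of a convex combination of $\Theta_{\psi_0}$ and $\frac\alpha KI$. Hence $cI\preceq\Theta_{\psi^-}\preceq(1-c)I$.

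Increase $b_0$ so that it almost surely bounds $D(\Theta_{\psi^-},G,S)$ for $r(G)\le r_0$. For any $G_j\in\mathbb X$ and any $S_j\to S$ in law,
$$\liminf_j\mathbb E\log\min\{b_0,D(\Theta_{\psi^-}(G_j),G_j,S_j)\}\ge h-\tau.\tag{12}$$
For convergent subsequences of $G_j$ this follows from continuity, and for divergent ones from (9).

**Step 6: One step of SGD.** Let $0<|\beta|\le1/(8K)$. Take $\psi=\psi^+$ if $\beta>0$ and $\psi=\psi^-$ if $\beta<0$, and define
$$Z(V)=\int_{\mathbb X}e^{\beta(f_V(G)-p\psi(G))}\,dG .$$

For large $p$, $Z(V)$ is finite for almost every $V$. If $\beta>0$, this follows from $f_V(G)\le f_V(I)+k\log\|G\|$. If $\beta<0$, apply the Cauchy–Binet formula in an eigenbasis of $I\otimes G$. It bounds $e^{f_V(G)}$ below by $e^{c'p\,r(G)}$ times the square of a $k\times k$ minor of $V$. For Gaussian $V$, that minor has a law independent of $G$ and a finite moment of order $2\beta$. So $\mathbb EZ(V)<\infty$.

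Let $\langle\cdot\rangle$ be the probability measure on $\mathbb X$ defined by the integrand, and put $H=f_V/p-\psi$. The gradient and Hessian of $H$ are bounded uniformly in $V$ and $p$. Integration by parts gives
$$\langle\|\operatorname{grad}H\|^2\rangle=-\frac{\langle\Delta H\rangle}{\beta p}\le\frac{C}{|\beta|p}.$$
Apply this to $JV$ and use (6). The set $\mathcal G(V)=\{G:\|\Theta_V(G)-\Theta_\psi(G)\|\le p^{-1/4}\}$, which does not depend on $J$, carries all but a fraction $O(p^{-1/2})$ of $Z(JV)$. By (5),
$$\mathbb E[Z(JV)\mid W,V]\le(1+o(1))\,a^{2k\beta}\,m_p(W)\,Z(V),\tag{13}$$
where
$$m_p(W)=\sup_V\sup_{G\in\mathcal G(V)}\mathbb E\big[D(\hat\Theta,G,\hat S)^\beta\mid W\big].$$

We claim that $m_p$ is uniformly bounded, and that for small $|\beta|$,
$$\limsup_p\log m_p(W)\le\beta h+2|\beta|\tau\quad\text{whenever }Q(W)\to Q.\tag{14}$$

*Case $\beta>0$.* The sets $\mathcal G(V)$ lie in one compact set, on which $D\le C(1+|x|^2/p)^{2K}$. By (4), $\limsup m_p$ is at most the maximum of $\mathbb E_QD(\Theta_{\psi^+},G,S)^\beta$ over the compact set in (8). As $\beta\downarrow0$, the quantity $\beta^{-1}\log\mathbb ED^\beta$ decreases to $\mathbb E\log D$. Compactness and (8) give (14).

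*Case $\beta<0$.* On $\mathcal G(V)$ we have $I-\Theta_V\succeq cI/2$. By (4), the polynomial $|x|^{2K}\det(I-\hat\Theta)$ of degree $2K$ has mean at least $c'p^K$. Anti-concentration and the independence of $|x|$ and $e$ give $\mathbb P(\det(I-\hat\Theta)\le t)\le Ct^{1/(2K)}$. By (7), $D^\beta$ is therefore bounded in $L^2$.

Outside an event of probability $o(1)$, we have $\|\hat\Theta-\Theta_{\psi^-}\|\le2p^{-1/4}$. Since $D=\det\Theta\cdot\det(\Theta^{-1}-I+A)$, replacing $\hat\Theta$ by $\Theta_{\psi^-}$ then changes $D$ by a factor $1+o(1)$, uniformly in $A\succeq0$. After this replacement, $D\ge c^K$ and
$$D^\beta\le1+\beta\log\min\{b_0,D\}+C\beta^2 .$$
Now (12) gives (14).

**Step 7: Iteration.** Let $Q^1,\dots,Q^n$ be the values of $Q_\infty$, with corresponding functions $Z^1,\dots,Z^n$. The test functions differ by bounded amounts, so $Z^i\le e^{Cp}Z^j$.

Take a compactly supported Lipschitz function $\iota$ that equals $i$ near $Q^i$. Let $i_t$ be the last value in $\{1,\dots,n\}$ taken by $\iota(Q(W_j))$ for $j\le t$, or $1$ if there is none. The number $N_t$ of changes of $i_t$ is at most one plus the total variation of $\iota(Q(W_j))$.

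By Lemma 5(2) and Chebyshev's inequality, $p\,\mathbb E[|\iota(Q(W_1))-\iota(Q(W_0))|\mid W_0]$ is bounded, and it tends to zero near each $Q^i$. The ergodic theorem then gives $\limsup_tN_t/t=o(1/p)$.

Let $V_t=J_{0,t}V_0$, with $V_0$ an independent Gaussian matrix. By (13), given $V_0$, the process
$$Z^{i_t}(V_t)\,e^{-CpN_t}\prod_{j<t}\big[(1+o(1))\,a^{2k\beta}\,m_p^{i_j}(W_j)\big]^{-1}$$
is a nonnegative supermartingale, hence almost surely bounded. On the other hand, $\log Z^i(V)\ge\beta f_V(I)-C_p$, and $f_{V_t}(I)/t\to2\Gamma_k$ by Oseledets' theorem. The ergodic theorem and (14) yield
$$\limsup_p2\beta\Gamma_k\le-2\beta\kappa\alpha+\beta\,\mathbb Eh_{Q_\infty}(\alpha)+2|\beta|\tau .$$
Using both signs of $\beta$ and letting $\tau\to0$ proves the theorem for $K\ge2$.

For $K=1$, the space $\mathbb X$ is a point. By (4), (5) and the anti-concentration bound, the conditional mean of $f_{JV}-f_V$ is
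$$-2\kappa\alpha+\mathbb E_{Q(W)}\log(1-\alpha+\alpha S^2)+o(1),$$
uniformly in $V$ and $W$. Averaging over time gives the result. ∎

### B.2 Proof of Corollary 3

By Theorem 1, $\Lambda$ is concave. We use the identity $\rho_Q=\inf_L\|\mathbb E_QS_LS_L^\top\|$. To verify it, write $\mathcal T(X)=\mathbb E_Q[SXS]$. If $\mathcal T(LL^\top)\preceq tLL^\top$, then $\rho_Q\le t$. Conversely, for $t>\rho_Q$ this inequality holds with $LL^\top=\sum_{j\ge0}t^{-j}\mathcal T^j(I)$.

Since $\log\det(I+X)\le\operatorname{tr}X$, we get $h_Q(\alpha)\le\alpha(\rho_Q-1)$.

For a lower bound, fix $L$, let $w$ be a top unit eigenvector of $\mathbb E_QS_LS_L^\top$, and take $\Theta=\alpha ww^\top$ with $\alpha\le1/2$. The determinant is at least $(1-\alpha)(1+\alpha X)$, where $X=|S_L^\top w|^2$ has mean at least $\rho_Q$. Equivalence of norms on linear functions of $S$ gives $X\le C\,\mathbb EX$, with $C$ independent of $L$. Hence
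$$\mathbb E\log(1+\alpha X)\ge\mathbb E\log(1+\alpha\rho_QX/\mathbb EX)\ge\alpha\rho_Q-C\alpha^2 .$$
Thus $\Lambda(\alpha)/\alpha\to(\rho-1-2\kappa)/2$ as $\alpha\to0$.

At the other end, taking $\Theta=\frac\alpha KI$ gives $h_Q(\alpha)\ge K\log(\alpha/K)+2\mathbb E_Q\log|\det S|$. Taking $L=I$ and using upper semicontinuity gives the reverse bound as $\alpha\to K$. So $\Lambda(K^-)=\mathbb E\log|\det S|-K\kappa$.

The three cases follow from concavity. If $\rho\ne1+2\kappa$, concavity also shows that $\Lambda>0$ on $(0,\alpha_*)$ and $\Lambda<0$ on $(\alpha_*,K)$. ∎

### B.3 Proof of Theorem 2

Put $n_0=K_*+2K$ and $q=K(K+K_*)+K(K+1)/2$. Neither depends on $p$. By Theorem 1, the last sentence of B.2, and $\gamma_1\le C/p$, it suffices to prove the following.

**Proposition 6.** *Fix a large $p$. Almost surely:*

1. *If $\Gamma_k<0$, then $\dim^*\mu_\omega\le k$.*
2. *Under Assumption 2, if $q+1<k\le K(p-n_0)$ and $\Gamma_k>q\gamma_1$, then $\dim_*\mu_\omega\ge k-q-1$.*

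From here on, constants may depend on $p$.

**Proof of part 1.** Split the past into blocks of length $T$. Let $A_i$ be the Jacobian of the $i$-th block along an orbit. Let $r_i$ be a radius, around the starting point of that block, within which the Jacobian differs from $A_i$ by at most $\sigma_d(A_i)/2$. Second derivatives are bounded by a polynomial in the $|x_t|$, so by Lemma 5 we can take $\log r_i$ integrable.

A ball of radius $t$ inside this region is mapped into a translate of $2A_iB(0,t)$. Its image is covered by $N$ balls of radius $\varrho t$, where $\varrho=\min\{\sigma_k(A_i),1/2\}$ and
$$N\varrho^k\le C\max_{j\ge k}\|A_i\|_j .$$
Call $N\varrho^k$ the *cost* of the ball. After enlarging $C$, the bound holds with the Jacobian of any orbit through the ball.

Since $\Gamma_j\le\Gamma_k$ for $j\ge k$, we have $T^{-1}\log(C\max_{j\ge k}\|A_i\|_j)\to\Gamma_k$ in $L^1$. Put $c=T|\Gamma_k|/2$. By Birkhoff's theorem, with probability tending to one as $T\to\infty$, the stationary orbit satisfies for all large $n$
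$$\|W_{-nT}\|\le n,\qquad\min_{i\le n}r_i\ge e^{-cn/(2d)},\qquad\prod_{i\le n}\Big(C\max_{j\ge k}\|A_i\|_j\Big)\le e^{-cn}.\tag{15}$$

Fix $\omega$. Cover the ball of radius $n$ at time $-nT$ by balls of radius $\frac12e^{-cn/(2d)}$. Refine the cover block by block, keeping only the branches followed by some orbit satisfying (15).

The sum over current balls of $(\text{radius})^k$, divided by the product of the ancestors' costs, never increases. The final balls therefore satisfy $\sum(\text{radius})^k\le(Cn)^de^{-cn/2}$. So the points that, for all large $n$, are endpoints of orbits satisfying (15) form a set of Hausdorff dimension at most $k$. The union of these sets over $T$ has full $\mu_\omega$-measure. ∎

**Proof of part 2.** Put $s=k-q-1$. We follow $W_t$ together with a matrix $\delta_t$ of one of two kinds:

- a *difference* $W'_t-W_t$, where $W'_t$ is a second run on the same data;
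- a *tangent vector* $J_{0,t}\delta_0$.

Call $W$ *nonsingular* if $[U,W]$ has full column rank. Define
$$\mathbf N_t=[U,W_t,\delta_t],\qquad\Xi_t=\det(\mathbf N_t^\top\mathbf N_t)^{-s/(2K)} .$$
This is homogeneous of degree $-s$ in $\delta_t$. It is at least $c\|\delta_t\|^{-s}$ when $W_t$ is bounded.

**Step 1: Bounded growth.** Up to the factor $a$, one step changes each column of $\mathbf N_t$ by a multiple of $x$. Project orthogonally to $x$, and let $\Pi$ be the projection onto the range of $\mathbf N_t$. This gives
$$\Xi_{t+1}\le a^{-2s}(1-|\Pi e|^2)^{-s/(2K)}\,\Xi_t .$$
The variable $1-|\Pi e|^2$ has law $\mathrm{Beta}(\frac{p-n_0}2,\frac{n_0}2)$, and $s/K<p-n_0$. So there are $b>1$ and $C_1>0$ such that, whenever $\Xi_t<\infty$,
$$\mathbb E\big[(\Xi_{t+1}/\Xi_t)^b\mid\text{past}\big]\le e^{bC_1}.\tag{16}$$

**Step 2: The rank becomes full.** Let $W_0$ be nonsingular. Suppose either that $\delta_0\ne0$ is a tangent vector, or that $W'_0$ is nonsingular and is not $W_0B^\top$ for a symmetry $B$. We claim that $\mathbf N_K$ has full rank almost surely.

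Almost surely $x$ lies outside the range of $\mathbf N_t$. Up to rescaling columns, the new kernel is therefore the old kernel intersected with the hyperplane defined by the update. In particular, ranks never drop.

Write $W'$, or the tangent vector, as $WB^\top+UB'^\top+\delta_\perp$, where the columns of $\delta_\perp$ are orthogonal to $[U,W]$. Let $E$ be the row space of $\delta_\perp$. Then $z=\delta_\perp^\top x$ is a non-degenerate Gaussian on $E$, independent of $(u,v,y)$. The kernel is parametrized by $E^\perp$, and the rank increases unless, in the two cases respectively,
$$g(Bu+B'v+z)-Bg(u)\in E,\qquad M(Bu+B'v+z)-Bg(u)\in E .$$

If $E=0$, these events are null by (b) and (c). If $0\ne E\ne\mathbb R^K$, the second is null by (a). Suppose the first had positive probability. A derivative vanishes almost everywhere on a level set, so differentiating in $z$ gives $\nabla^2\ell(W'^\top x,y)E\subset E$ with positive probability. This contradicts (a), since $W'$ is nonsingular. The claim follows.

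Call $(W,\delta)$ *$c$-regular* if $\|W\|\le1/c$ and $\sigma_{\min}([U,W,\delta/\|\delta\|])\ge c$. Let $\mathcal K$ be a compact set of nonsingular weights. By continuity and compactness of $\mathcal K\times\{\|\delta\|=1\}$, for each $\pi_1>0$ there is $c>0$ such that
$$\mathbb P\big((W_K,\delta_K)\text{ is not }c\text{-regular}\big)\le\pi_1\tag{17}$$
for all $W_0\in\mathcal K$ and all tangent vectors $\delta_0\ne0$.

**Step 3: Averaging over rotations.** Put $\varrho(A)=(\|A\|_k/\|A\|^q)^{1/(k-q)}$, so that $\varrho(A)\le\|A\|$. We show that for a $c$-regular state at time $t$ and any $t'>t$,
$$\mathbb E\big[\varrho(J_{t,t'})^s\,\|J_{t,t'}\delta_t\|^{-s}\mid\text{past}\big]\le C_c\|\delta_t\|^{-s}.\tag{18}$$

Let $O$ be Haar distributed in the group of orthogonal maps fixing the columns of $[U,W_t]$. Rotating all later inputs by $O$ preserves their law and their labels, and it conjugates $J_{t,t'}$ by $O$. So it suffices to prove $\mathbb E_O\|AO\delta\|^{-s}\le C_c\varrho(A)^{-s}$ for fixed $A$ and $\|\delta\|=1$.

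The orbit of $\delta$ is an affine image of a Stiefel manifold, with distortion bounded in terms of $c$. It has codimension $q$ in $\mathbb R^d$. Its $\epsilon$-neighbourhood $\mathcal N$ is invariant under $O$ and has volume at least $c'\epsilon^q$ for $\epsilon\le1$.

Take $\epsilon=r/\|A\|$ with $r\le\|A\|$. Every $w\in\mathcal N$ satisfies $\mathbb P(\|AOw\|\le2r)\ge\mathbb P(\|AO\delta\|\le r)$. Integrating over $w\in\mathcal N$,
$$c'\epsilon^q\,\mathbb P(\|AO\delta\|\le r)\le\operatorname{vol}\{w:\|w\|\le2,\ \|Aw\|\le2r\}\le Cr^k/\|A\|_k .$$
Hence $\mathbb P(\|AO\delta\|\le r)\le C_c(r/\varrho(A))^{s+1}$, which gives (18).

**Step 4: Decay for tangent vectors.** Let $\chi=(\Gamma_k-q\gamma_1)/(k-q)>0$ and $c_2=s\chi/8$. Fix a small $\varepsilon>0$, and a compact set $\mathcal K$ as above with $\nu(\mathcal K)\ge1-\varepsilon$.

Consider the two windows $[0,\varsigma T]$ and $[(1-\varsigma)T,T]$. Let $\mathcal E$ be the event that:

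- $W_0\in\mathcal K$;
- each window contains at least $\varsigma T/2$ visits to $\mathcal K$;
- $\varrho(J_{t,t'})\ge e^{\chi T/2}$ for all $t$ in the first window and $t'$ in the second.

We have $T^{-1}\log\varrho(J_{0,T})\to\chi$. Deleting a factor $J$ at either end changes $\log\varrho$ by at most $C(\log^+\|J\|+\log^+\|J^{-1}\|)$. So for small $\varsigma$ and large $T$, the event $\mathcal E$ has stationary probability at least $1-2\varepsilon$. We also require $2C_1\varsigma\le c_2$.

Fix $W_0$ and a tangent vector with $\Xi_0<\infty$. First consider the part of $\mathcal E$ on which the state is $c$-regular at given times $t,t'$ in the two windows. At those times, $\Xi$ is comparable to $\|\delta\|^{-s}$. Apply (16) after $t'$, then (18), then (16) before $t$. Summing over $t,t'$, the contribution to $\mathbb E[1_{\mathcal E}\Xi_T]$ is at most
$$C_cT^2e^{2C_1\varsigma T-s\chi T/2}\,\Xi_0\le C_cT^2e^{-3c_2T}\,\Xi_0 .$$

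On the rest of $\mathcal E$, some window has no regular time. Apply (17) at successive visits to $\mathcal K$ that are at least $K$ steps apart. This bounds the probability by $2\pi_1^{\varsigma T/(2K)-1}$. By Hölder's inequality and (16), the contribution is at most $e^{-3c_2T}\Xi_0$ if $\pi_1$ is small enough.

Choosing $\pi_1$, then $c$, and finally $T$, we obtain
$$\mathbb E[1_{\mathcal E}\Xi_T\mid W_0,\delta_0]\le e^{-2c_2T}\,\Xi_0.\tag{19}$$

**Step 5: Decay for differences.** For two runs, put $w=e^{c_2T}$ if $\mathcal E$ holds and $W'_0\in\mathcal K$, and $w=\frac12e^{-C_1T}$ otherwise. We claim that there is $\Xi_*<\infty$ with
$$\mathbb E[w\,\Xi_T\mid W_0,W'_0]\le\Xi_0\quad\text{whenever }\Xi_*<\Xi_0<\infty.\tag{20}$$

By (16), the second value of $w$ contributes at most $\Xi_0/2$. If (20) failed, there would be a convergent sequence of pairs in $\mathcal K^2$ with $\Xi_0\to\infty$ and
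$$\mathbb E[1_{\mathcal E}\Xi_T/\Xi_0]>\tfrac12e^{-c_2T}.$$
The ratios $\Xi_T/\Xi_0$ are uniformly integrable, again by (16).

If the limiting pair is not related by a symmetry, Step 2 shows that $\Xi_T$ converges almost surely to a finite limit. The ratio then tends to zero, a contradiction.

Otherwise, apply the inverse symmetry to the second run. It commutes with SGD and preserves $\Xi$, so we may assume that $\delta_0\to0$ and that $\delta_0/\|\delta_0\|$ converges. Let $\tilde\Xi_T$ be computed from the tangent vector started at the same $\delta_0$. By Step 2, $\|\delta_0\|^s\Xi_T$ and $\|\delta_0\|^s\tilde\Xi_T$ have the same finite positive limit almost surely. Uniform integrability and (19) give
$$\limsup\mathbb E[1_{\mathcal E}\Xi_T/\Xi_0]\le2e^{-2c_2T},$$
which is again a contradiction for large $T$.

**Step 6: Finite energy.** Start two runs independently from $\nu$ at time $-nT-K$, and drive them with the same data.

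We first check that $\Xi_{-nT}<\infty$ almost surely. We have $g\ne0$ almost surely, since otherwise $M=0$ almost everywhere on $\{g=0\}$, contradicting (c) with $B=I$. A draw from $\nu$ is the result of one SGD step, so it almost surely has a column outside any given subspace of dimension $K+K_*$. The two starting points are therefore not related by a symmetry, and Step 2 applies. The law of $\Xi_{-nT}$ does not depend on $n$, so $\mathbb P(\Xi_{-nT}>n)\to0$.

Let $\mathcal B_n$ be the event that $W_0\in\mathcal K$ and that, for every $j\le n$, the shifted event $\mathcal E$ fails in at most $\sqrt\varepsilon\,j$ of the last $j$ blocks. Define $\mathcal B'_n$ in the same way for the second run. By the maximal ergodic inequality, $\mathbb P(\mathcal B_n)\ge1-3\sqrt\varepsilon$.

The constants $c_2$ and $C_1$ do not depend on $\varepsilon$. So for small $\varepsilon$ and large $T$, the product of the last $j$ weights $w$ is at least $2^j$ on $\mathcal B_n\cap\mathcal B'_n$.

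Decompose according to the least $j\in\{1,\dots,n\}$ with $\Xi_{-jT}\le\Xi_*$. Apply (20) to the last $j-1$ blocks and (16) to the block before them. If there is no such $j$, apply (20) to all $n$ blocks. This gives
$$\mathbb E\big[1_{\mathcal B_n}1_{\mathcal B'_n}1_{\{\Xi_{-nT}\le n\}}\,\Xi_0\big]\le\sum_{j\ge1}2^{-j}e^{(c_2+C_1)T}\Xi_*+n2^{-n},$$
which is bounded in $n$. On $\mathcal B_n$ we have $\Xi_0\ge c\|W_0-W'_0\|^{-s}$.

Let $\mu^n_\omega$ be the conditional law of $W_0$ given $\omega$, restricted to $\mathcal B_n$. Given $\omega$, the two runs are independent and identically distributed. By Markov's inequality and Fatou's lemma, with probability at least $1-C\varepsilon^{1/4}$ there is a subsequence along which:

- $\mu^n_\omega$ has mass at least $1-\varepsilon^{1/4}$;
- the conditional version, given $\omega$, of the expectation above is bounded;
- $\mathbb P(\Xi_{-nT}>n\mid\omega)\to0$.

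The unrestricted laws converge weakly to $\mu_\omega$. Hence a further subsequence of $\mu^n_\omega$ converges to a measure $\mu'\le\mu_\omega$ of mass at least $1-\varepsilon^{1/4}$. Passing to the limit with the kernels $\min\{N,\|W-W'\|^{-s}\}$, and then letting $N\to\infty$, shows that $\mu'$ has finite $s$-energy.

Thus every set of Hausdorff dimension less than $s$ has $\mu_\omega$-measure at most $\varepsilon^{1/4}$. Letting $\varepsilon\to0$ completes the proof. ∎

### B.4 Proof of Proposition 4

Both losses are analytic. So if one of the identities in (a)–(c) holds with positive probability, it holds for all $(u,v)$ for one of the two labels.

**Two-layer network.** Sending $u_j\to\infty$ for all $j\ne i$ makes $M$ converge to a multiple of the $i$-th coordinate projection. This multiple is nonzero when $u_i=0$. A common invariant subspace must therefore be a coordinate subspace. All off-diagonal entries of $M$ are nonzero, so (a) follows.

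At $u=(t,\dots,t)$ with $t$ large, the diagonal entries of $M$ have order $e^{-2t}$ and the others have order $e^{-4t}$. So $M$ is invertible there. Differentiating in $v$ then gives $B'=0$ in both (b) and (c).

Suppose $g(Bu)=Bg(u)$ with $B$ invertible. The range of $g$ generates an open orthant, which $B$ must map onto itself. So $B$ has one nonzero entry in each row and column. If $B_{ij}\ne0$, comparing decay rates as $u_j\to\infty$ gives $|B_{ij}|=1$, and setting $u=0$ gives $c_i=B_{ij}c_j$. Thus $B$ is a signed permutation that preserves the network output, which proves (b).

If $MBu=Bg(u)$ for all $u$, then $g(e^{tB}u)=e^{tB}g(u)$. So $e^{tB}$ is a signed permutation for all $t$, and $B=0$. This proves (c).

**Logistic regression.** Condition (a) is empty. For (b) and (c), setting $(u,v)=0$ determines $B$, and $\ell''>0$ then gives $B'=0$. Since $g\ne0$, one step makes $W$ nonsingular. So Assumption 2 holds.

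Here $\ell''(u)=1/(4\cosh^2(u/2))$. For $u\sim N(0,t)$, both $\mathbb E\ell''$ and $\mathbb E\ell''^2$ are comparable to $(1+t)^{-1/2}$. Lemma 5(1) gives $\mathbb E\|W\|^2\le C\eta^2$, so Jensen's inequality yields $\mathbb E\ell''^2\ge c/\eta$. For large $\eta$ and $\kappa=\sqrt\eta$,
$$\rho-1\ge(\eta^2-C\eta)\,\mathbb E\ell''^2\ge c'\eta>2\kappa,\qquad\mathbb E\log|S|\le\log\eta<\kappa .$$
Corollary 3(2) applies. ∎
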